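\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ave}[1]{\left\langle#1\right\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}

\allowdisplaybreaks

\begin{document}
\title{Hydrodynamic limits of driver-assist traffic \\ below the stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the traffic dynamics of Tosin and Zanella with binary variance control, assuming that each vehicle follows its actual leader, that driver noise is absent and that the control is strong. We consider the penetration rates for which vehicles do not collide but a band of densities is unstable, so that the subcharacteristic condition fails. For the associated second order model, with arbitrarily large equilibrium data away from vacuum, we prove that along subsequences the zero relaxation limit obeys a conservation law with hysteresis. For data of bounded variation which avoid the unstable band, the convergence is strong. For metastable data, including stop-and-go mixtures, the limit is unique and solves a closed model with a two-dimensional fundamental diagram. For metastable data with finitely many phase boundaries we derive this limit directly from the vehicle dynamics. In general it is not the Kru\v{z}kov solution of the first order model, and it depends on the penetration rate although the flux of that model does not.

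\medskip

\noindent{\bf Keywords:} Driver-assist vehicles, relaxation limit, subcharacteristic condition, hysteresis, stop-and-go waves \\

\noindent{\bf Mathematics Subject Classification:} 35B25, 35L60, 35L65, 35Q70, 90B20
\end{abstract}

\section{Introduction}
Driver-assist technologies act on one vehicle at a time but are meant to improve the whole traffic stream~\cite{Stern}. Their assessment therefore calls for macroscopic equations deduced from the behaviour of single vehicles. Tosin and Zanella~\cite{TZ} proposed such a deduction. They added to a binary interaction rule a feedback which reduces the speed gap between follower and leader. This \textit{binary variance control} is active with probability $p$, the \textit{penetration rate}. A formal local equilibrium closure led them to the first order model
\begin{equation}
	\partial_t\rho+\partial_x(\rho V(\rho))=0, \qquad V=\frac{P}{P+(1-P)^2}, \qquad P=(1-\rho)^2,
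	\label{eq:LWR}
\end{equation}
where we have fixed the exponent in $P$ as in their numerical tests. The flux is non-concave and does not contain $p$. They concluded that this control lowers the speed variance without altering the macroscopic flow, which they computed as the entropy solution of~\eqref{eq:LWR}.

Closures of this kind are well understood when uniform flows are stable. For relaxation systems stability is expressed by the \textit{subcharacteristic condition}, on which the convergence theory rests~\cite{CLL,Natalini}. Convergence to the Kru\v{z}kov solution for large data has recently been proved for the Aw--Rascle--Zhang model~\cite{GM}, and it is known for first order follow-the-leader systems~\cite{DFR}. Driver-assist vehicles, however, are wanted above all where traffic is unstable, and congested states of kinetic traffic models typically violate the subcharacteristic condition~\cite{HPRV}. In that regime the literature offers weakly nonlinear asymptotics~\cite{JK,KS} and travelling waves~\cite{Greenberg,SFKR}. In particular, set-valued fundamental diagrams are built from travelling waves in~\cite{SFKR}, where the lack of rigorous results on the evolution is pointed out. Conservation laws with hysteresis have also been studied, with the hysteresis prescribed as part of the model~\cite{BM,CF,Visintin}. We know of no large-data relaxation limit across an unstable range of densities.

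In this paper we obtain such a limit. We keep the interaction rule and the control of~\cite{TZ} and we drop the driver noise. In place of the local Boltzmann equation of~\cite{TZ}, we let each vehicle interact with its own leader. A strong control then generates a traffic pressure, as was observed formally for Enskog-type equations in~\cite{DTZ}. Its size is measured by a parameter $\beta$ proportional to $p$, and there are two thresholds $\beta_0<\beta_1$. Below $\beta_0$ the density can exceed its maximum, while above $\beta_1$ the classical theory applies. For every $\beta\in(\beta_0,\beta_1)$ an unstable band of densities separates a congested phase from a free phase, and we prove the following.
\begin{itemize}
\item For the second order model with arbitrary equilibrium data away from vacuum, the speed of the backward waves converges strongly along a subsequence as the relaxation time vanishes. The limit is a mixture of at most three equilibria, whose weights obey a relay law (Theorems~\ref{theo:compact} and~\ref{theo:relay}).
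\item For data of bounded variation, oscillations survive only on the backward characteristics along which the initial density is in the unstable band. If the data avoid the band, a subsequence converges strongly to a weak solution of the first order model (Theorem~\ref{theo:pure}).
\item For \textit{metastable} data, namely those in the range where the two phases can coexist, the whole family converges to the unique solution of a closed model of stop-and-go traffic (Theorem~\ref{theo:closed}).
\item For metastable data with finitely many phase boundaries, the vehicle system itself converges to this solution. No relation is needed between the rates at which the relaxation time vanishes and the control grows (Theorem~\ref{theo:vehicles}).
\end{itemize}
The limit contains fronts which violate the entropy condition and whose speed depends on $p$. Thus the binary variance control does act on the macroscopic flow: it decides which weak solution of~\eqref{eq:LWR} is observed. Outside the metastable range we do not prove uniqueness of the limit, and for data in the unstable band we show that it fails.

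The analysis is possible because the gain of the control does not depend on the density. This makes the second order model semilinear in Lagrangian coordinates and gives it infinitely many non-convex entropies. They are the hyperbolic counterpart of the entropies of Novick-Cohen and Pego~\cite{NCP} and Plotnikov~\cite{Plotnikov} for viscous forward-backward diffusion. That theory, together with~\cite{EP} and the fast reaction limit of Perthame and Skrzeczkowski~\cite{PS}, is the closest earlier work. We owe to it the picture of a three-atom Young measure with monotone weights. There, however, compactness relies on a gradient bound supplied by the diffusion, whereas our limits contain shocks. We use instead Tartar's method~\cite{Tartar}, together with two flux-free entropies extracted from the edges of the unstable band.

The material is arranged as follows. Section~\ref{sect:model} presents the models and the two thresholds. Section~\ref{sect:general} treats the relaxation limit for general data. Section~\ref{sect:hydro} derives the closed model, first from the second order equations and then from the vehicles, and compares it with~\eqref{eq:LWR}. Section~\ref{sect:conclusions} collects conclusions and open questions.

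\section{Follow-the-leader dynamics with binary variance control}
\label{sect:model}
\subsection{Microscopic and second order models}
In~\cite{TZ} the reaction of a vehicle with speed $v\in[0,1]$ to a leader with speed $w$ is described by
$$ I(v,w;\rho)=P(1-v)+(1-P)(Pw-v). $$
Without driver noise, the binary variance control with penalisation $\kappa\gamma$ gives the post-interaction speed
$$ v'=v+\frac{\kappa\gamma}{\kappa+\gamma\Theta}I(v,w;\rho)+\frac{\gamma\Theta}{\kappa+\gamma\Theta}(w-v), $$
where $\Theta\sim\operatorname{Bernoulli}(p)$ is drawn anew at each interaction. As $\gamma\to 0^+$ the increment has mean $\gamma(I+p^\ast(w-v))+O(\gamma^2)$, with $p^\ast:=p/\kappa$, and variance $O(\gamma^2)$. We adopt this drift as the acceleration law of a line of vehicles:
\begin{equation}
	\ell\dot{s}_i=v_{i+1}-v_i, \qquad
	\epsilon\dot{v}_i=I(v_i,v_{i+1};1/s_i)+p^\ast(v_{i+1}-v_i), \qquad i\in\mathbb{Z}.
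	\label{eq:FTL}
\end{equation}
Here $\ell$ is the vehicle length, $\epsilon$ the relaxation time and $s_i=(x_{i+1}-x_i)/\ell$ the \textit{headway}, i.e.\ the reciprocal of the local density. This is a model of full velocity difference type~\cite{JWZ}. With $P$ evaluated at $1/s$ we have
$$ I(v,w;1/s)=R(s,v)+B(s)(w-v), \qquad R(s,v):=K(s)(W(s)-v), $$
where $W(s):=V(1/s)$, $B:=P(1-P)\in[0,\frac14]$ and $K:=1-B$. We set
$$ \sigma:=\frac{\ell}{\epsilon}, \qquad \beta:=p^\ast\sigma, \qquad
	G_\sigma(s):=\beta s+\sigma\int_1^sB(r)\,dr-W(s), \qquad G:=G_0. $$
In terms of $z_i:=G_\sigma(s_i)+W(s_i)-v_i$ and $R_i:=R(s_i,v_i)$, system~\eqref{eq:FTL} becomes
\begin{equation}
	\dot{z}_i=-\frac{R_i}{\epsilon}, \qquad
	\dot{v}_i=\frac{\beta+\sigma B(s_i)}{\ell}(v_{i+1}-v_i)+\frac{R_i}{\epsilon}.
	\label{eq:FTL.z}
\end{equation}

By \textit{strong control} we mean that $p^\ast\to+\infty$ and $\sigma\to 0^+$ with $\beta$ fixed. For fixed $\epsilon$, and in the mass coordinate $m=i\ell$ as in~\cite{AKMR}, this leads to the second order model
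\begin{equation}
	\partial_ts-\partial_mu=0, \qquad \partial_tu-\beta\partial_mu=\frac{1}{\epsilon}R(s,u),
	\label{eq:second}
\end{equation}
see Remark~\ref{rem:consistency}. Its Eulerian form is
$$ \partial_t\rho+\partial_x(\rho u)=0, \qquad
	\partial_t(\rho u)+\partial_x(\rho u^2-\beta u)=\frac{\rho}{\epsilon}I(u,u;\rho). $$
Up to the interaction frequency, this is the monokinetic model of~\cite{TZ} with the additional pressure $-\beta u$. Its characteristic speeds $u$ and $u-\beta/\rho$ comply with the Aw--Rascle requirement~\cite{AR}. The formal limit of~\eqref{eq:second} as $\epsilon\to 0^+$ is the Lagrangian form of~\eqref{eq:LWR},
\begin{equation}
	\partial_ts-\partial_mW(s)=0.
	\label{eq:first}
\end{equation}

We shall mostly use the coordinate $y:=m+\beta t$ and the unknown $z:=\beta s-u$. The lines $y=\text{const}$ move along the road with velocity $-z$, so $z$ is the speed of the backward waves. In the variables $(t,y)$ system~\eqref{eq:second} reads
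\begin{equation}
	\partial_tu=\frac{R}{\epsilon}, \qquad \partial_tz+\beta\partial_yz=-\frac{R}{\epsilon}, \qquad s=\frac{z+u}{\beta},
	\label{eq:uz}
\end{equation}
and~\eqref{eq:first} reads $\partial_ts+\partial_yG(s)=0$. The subcharacteristic condition is $G'\geq 0$, i.e.\ $W'\leq\beta$.

\subsection{Two thresholds for the penetration rate}
\begin{lemma} \label{lem:W}
We have $W(1)=W'(1)=W'(+\infty)=0$ and $W'>0$ in $(1,+\infty)$. Moreover, $W''$ has exactly one zero in $(1,+\infty)$, where it passes from positive to negative values.
\end{lemma}
\begin{proof}
Let $h:=s(s-1)/(2s-1)$ and $r:=2h/\sqrt{1+4h^2}$, which increases from $0$ to $1$ with $s$. Then $W=h^2/(1+h^2)$ and $h'=1/(1+r)$, whence
$$ W'=\frac{2h}{(1+h^2)^2(1+r)}, \qquad \frac{d\log W'}{d\log h}=\frac{4-4r-3r^2+3r^3-3r^4}{4-3r^2}. $$
The last numerator goes from $4$ to $-3$ and has derivative $-4-3r(2-3r+4r^2)<0$.
\end{proof}

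We may therefore define
$$ \beta_0:=\max_{s>1}\frac{W(s)}{s-1}<\beta_1:=\max_{s>1}W'(s). $$
Numerically, $\beta_0\approx 0.314$ and $\beta_1\approx 0.375$. The subcharacteristic condition holds at all densities if and only if $\beta\geq\beta_1$. The other threshold concerns collisions, i.e.\ violations of the constraint $s\geq 1$.

\begin{proposition} \label{prop:invariant}
Let $1\leq s'<s''$ be such that $G_\sigma(s')\leq G_\sigma\leq G_\sigma(s'')$ in $[s',s'']$. For initial values of $z$ and of the speed in the rectangle
$$ \cQ_\sigma(s',s''):=[G_\sigma(s'),G_\sigma(s'')]\times[W(s'),W(s'')], $$
system~\eqref{eq:FTL.z} if $\sigma>0$, and system~\eqref{eq:uz} if $\sigma=0$, has a unique global solution with values in this rectangle. Its headways lie in $[s',s'']$. If $\beta\geq\beta_0$, one may take $s'=1$ and any sufficiently large $s''$.

If $\beta<\beta_0$, there are Riemann data with $u=W(s)$ for which~\eqref{eq:uz} has no bounded solution with $s\geq 1$ on any time interval.
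\end{proposition}
\begin{proof}
The headway is an increasing function of $z+v$, which gives its bounds in the rectangle. Both $R$ and $z-G_\sigma(W^{-1}(v))$ have the sign of $s-W^{-1}(v)$. Hence $R\leq 0$ on the sides $v=W(s'')$ and $z=G_\sigma(s')$, while $R\geq 0$ on the other two. Compose $R$ and $B$ with the projection onto the rectangle. The modified system has a global solution, obtained for~\eqref{eq:uz} by integration along the characteristics. By the signs just found, and because the coupling term in~\eqref{eq:FTL.z} only pulls $v_i$ towards $v_{i+1}$, this solution stays in the rectangle. If $\beta\geq\beta_0$ then $G_\sigma\geq G_\sigma(1)=\beta$, and $G_\sigma$ is eventually increasing and unbounded.

If $\beta<\beta_0$, choose $s_L$ with $G(s_L)<\beta$ and take $s=s_L$ for $y<0$, $s=1$ for $y>0$. In the wedge $0<y<\beta t$ a bounded solution has $u=O(t)$ and $z=G(s_L)+O(t)$, so that $s<1$ for small $t$.
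\end{proof}

\begin{remark} \label{rem:consistency}
Let $\beta\geq\beta_0$, fix $\epsilon$ and take equilibrium data which are bounded in $C^2$. Since~\eqref{eq:second} is semilinear, its solution is bounded in $C^2$ on bounded time intervals. Its values at $m=i\ell$ thus satisfy~\eqref{eq:FTL.z} up to $O(\ell)$. The coupling term does not increase the supremum norm, so by Gronwall's lemma the solutions of~\eqref{eq:FTL} converge to that of~\eqref{eq:second} as $\ell\to 0^+$.
\end{remark}

\textit{From now on we assume $\beta_0<\beta<\beta_1$.} By Lemma~\ref{lem:W}, $G'$ has exactly two zeros $a<b$, both simple, and it is negative between them. We call $[a,b]$ the \textit{unstable band}. Set $z_+:=G(a)$ and $z_-:=G(b)$, so that $\beta<z_-<z_+$. The inverse of $G$ has the three branches
$$ S_1:[\beta,z_+]\to[1,a], \qquad S_2:[z_-,z_+]\to[a,b], \qquad S_3:[z_-,+\infty)\to[b,+\infty), $$
which describe congested, unstable and free traffic, respectively. Neither $S_1$ nor $S_3$ is affine on any interval. Finally, let $a^\ast:=S_1(z_-)$ and $b^\ast:=S_3(z_+)$. The headways in $(a^\ast,a)\cup(b,b^\ast)$ are called \textit{metastable}. For $\beta=\frac13$, for instance, the unstable densities are approximately $[0.46,0.72]$ and the metastable ones $(0.37,0.46)\cup(0.72,0.91)$.

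We shall need a non-degeneracy property of the kind assumed in~\cite{NCP,PS,Plotnikov}. For our flux it can be proved.

\begin{lemma} \label{lem:nondeg}
No convex combination of $S_1$, $S_2$, $S_3$ is affine on a subinterval of $(z_-,z_+)$.
\end{lemma}
\begin{proof}
Such a combination $\sum_j\lambda_jS_j$ would be affine on all of $(z_-,z_+)$ by analyticity. As $k\uparrow z_+$ the branch $S_3$ is smooth, while
\begin{equation}
	S_{1,2}(k)=a\mp c_0\sqrt{z_+-k}+O(z_+-k), \qquad c_0>0.
	\label{eq:fold}
\end{equation}
Hence $\lambda_1=\lambda_2$, and likewise $\lambda_2=\lambda_3$. Now $G(s)=k$ is the quintic equation
$$ (\beta s-k)\left(s^2(s-1)^2+(2s-1)^2\right)=s^2(s-1)^2, $$
the sum of whose complex roots is affine in $k$. The two remaining roots therefore have a sum of the form $c_1k+c_2$. Consequently, the rational function $f(s):=c_1G(s)+c_2-s$ satisfies $G\circ f=G$ at infinitely many points, hence identically. Degrees multiply under composition, so $f$ has degree one. Since $G$ has four finite poles, counted with multiplicity, $c_1=0$. But $G(c_2-s)=G(s)$ is impossible, because $G(s)\sim\beta s$ at infinity.
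\end{proof}

\section{Relaxation limit for general data}
\label{sect:general}
Fix any $\bar{s}\geq b^\ast$. We consider solutions $(z^\epsilon,u^\epsilon)$ of~\eqref{eq:uz} whose measurable initial data satisfy
\begin{equation}
	(z_0^\epsilon,u_0^\epsilon)\in\cQ_0(1,\bar{s}), \qquad
	u_0^\epsilon-W(s_0^\epsilon)\to 0 \quad \text{in } L^1_\loc(\R) \text{ as } \epsilon\to 0^+.
	\label{eq:data}
\end{equation}
This covers all equilibrium data with $1\leq s_0^\epsilon\leq\bar{s}$. Along a subsequence, fixed throughout this section, $s_0^\epsilon$ and $s^\epsilon$ generate Young measures $\nu^0_y$ and $\nu_{t,y}$ on $[1,\bar{s}]$. We write $\ave{\cdot}$ and $\Cov$ for the mean and the covariance with respect to $\nu_{t,y}$, and $\ave{\cdot}_0$ for the mean with respect to $\nu^0_y$.

\subsection{Non-convex entropies}
To a piecewise continuous function $\phi$ with primitive $\Phi$ we associate the pair $(\eta,q)$ defined, up to constants, by
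\begin{equation}
	\eta'(s)=\phi(G(s)), \qquad q(s)=\Phi(G(s)).
	\label{eq:pairs}
\end{equation}
For increasing $\phi$ the entropy $\eta$ is concave in the unstable band. We use the Murat--Tartar div-curl lemma in the following form~\cite{Dafermos,Tartar}: if two sequences of planar vector fields converge weakly-$\ast$ in $L^\infty$ and their divergences are bounded in $L^1_\loc$, then their determinant converges weakly-$\ast$ to the determinant of the limits.

\begin{proposition} \label{prop:entropy}
We have $u^\epsilon-W(s^\epsilon)=G(s^\epsilon)-z^\epsilon\to 0$ in $L^2_\loc$. If $\phi$ is non-decreasing, then
\begin{equation}
	\iint\bigl(\ave{\eta}\partial_t\psi+\ave{q}\partial_y\psi\bigr)\,dy\,dt+\int\ave{\eta}_0\psi(0,y)\,dy\geq 0
	\label{eq:entropy}
\end{equation}
for all Lipschitz $\psi\geq 0$ with compact support in $[0,+\infty)\times\R$. Moreover, for a.e.\ $(t,y)$, any two pairs~\eqref{eq:pairs} satisfy
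\begin{equation}
	\Cov(\eta,\tilde{q})=\Cov(\tilde{\eta},q).
	\label{eq:commutation}
\end{equation}
\end{proposition}
\begin{proof}
Let $\phi$ be Lipschitz, $g:=G\circ W^{-1}$ and $\Psi':=\phi\circ g$. The chain rule along the characteristics gives
\begin{equation}
	\partial_t\frac{\Phi(z)+\Psi(u)}{\beta}+\partial_y\Phi(z)=-\frac{R}{\beta\epsilon}\bigl(\phi(z)-\phi(g(u))\bigr).
	\label{eq:balance}
\end{equation}
With $\tilde{s}:=W^{-1}(u)$ we have
$$ R\,(z-g(u))=\beta K(s)\,(W(s)-W(\tilde{s}))(s-\tilde{s})\geq\frac{\beta K(s)}{\beta_1}(W(s)-u)^2. $$
Thus the right-hand side of~\eqref{eq:balance} is non-positive when $\phi$ is non-decreasing. The choice $\phi(z)=z$ shows that $R\,(z-g(u))/\epsilon$ is bounded in $L^1_\loc$. This proves the first claim, and it bounds the right-hand side of~\eqref{eq:balance} in $L^1_\loc$ for every Lipschitz $\phi$.

Since $G'+W'=\beta$, at equilibrium the field on the left-hand side of~\eqref{eq:balance} reduces to $(\eta,q)$. Passing to the limit we obtain~\eqref{eq:entropy}, and the div-curl lemma gives~\eqref{eq:commutation} for all polynomials $\phi,\tilde{\phi}$ with rational coefficients, outside a single null set. The level sets of $G$ are finite, so bounded a.e.\ convergence of $\phi$ implies uniform convergence of $(\eta,q)$. Both statements therefore extend to piecewise continuous functions.
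\end{proof}

The choices $\phi=\ind_{(k,+\infty)}$ and $\phi=-\ind_{(-\infty,k)}$ give the pairs
\begin{align*}
	\eta_k^+(s) &= \abs{\{r\in[1,s]:G(r)>k\}}, & q_k^+ &= (G-k)_+, \\
	\eta_k^-(s) &= \abs{\{r\geq s:G(r)<k\}}, & q_k^- &= (k-G)_+.
\end{align*}
Near the critical values of $G$ these entropies are much larger than their fluxes. Indeed, by~\eqref{eq:fold} and its analogue at $b$,
\begin{align}
	\begin{aligned}
		\frac{(\eta_k^+,q_k^+)}{S_2(k)-S_1(k)} &\to (\chi^+,0) \quad \text{in } [1,b^\ast] \text{ as } k\uparrow z_+,
			& \chi^+ &:= \ind_{\{s>a\}}+\tfrac12\ind_{\{s=a\}}, \\
		\frac{(\eta_k^-,q_k^-)}{S_3(k)-S_2(k)} &\to (\chi^-,0) \quad \text{in } [a^\ast,\bar{s}] \text{ as } k\downarrow z_-,
			& \chi^- &:= \ind_{\{s<b\}}+\tfrac12\ind_{\{s=b\}},
	\end{aligned}
	\label{eq:chi}
\end{align}
pointwise and boundedly. We define
$$ \lambda_1:=1-\ave{\chi^+}, \qquad \lambda_3:=1-\ave{\chi^-}, \qquad \lambda_2:=1-\lambda_1-\lambda_3. $$
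These are the fractions of congested, free and unstable traffic, an atom at $a$ or $b$ being shared equally between the adjacent branches.

\subsection{Strong convergence of the wave speed}
We first recall Tartar's reduction argument~\cite{Tartar}.

\begin{lemma} \label{lem:Tartar}
Let $\pi$ be a probability measure and $U$ an absolutely continuous function on a compact interval. Suppose that~\eqref{eq:commutation} holds under $\pi$ for all pairs with $\eta'=\phi U'$, $q'=\phi$ and $\phi$ a step function. Then $U$ is affine on the convex hull of the support of $\pi$.
\end{lemma}
\begin{proof}
Let $\tilde{k}<k$ be interior points of the hull. Take $\phi=\ind_{(k,+\infty)}$ and $\tilde{\phi}=-\ind_{(-\infty,\tilde{k})}$, with pairs normalised to vanish on $[\tilde{k},k]$. The two pairs have disjoint supports, so~\eqref{eq:commutation} says that $\int\eta\,d\pi/\int q\,d\pi=\int\tilde{\eta}\,d\pi/\int\tilde{q}\,d\pi$. This ratio is therefore a constant $c$ independent of $k$, that is,
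$$ \int_k^{+\infty}(U'(r)-c)\,\pi((r,+\infty))\,dr=0. $$
Differentiation in $k$ gives $U'=c$ a.e.\ in the hull.
\end{proof}

\begin{theorem}[Compactness] \label{theo:compact}
Let $\beta_0<\beta<\beta_1$ and assume~\eqref{eq:data}. Along the chosen subsequence $z^\epsilon$ converges in $L^1_\loc$ to a function $z$, and
\begin{equation}
	\nu_{t,y}=\sum_{j=1}^3\lambda_j\delta_{S_j(z)}, \qquad
	\partial_t\sum_{j=1}^3\lambda_jS_j(z)+\partial_yz=0.
	\label{eq:limit}
\end{equation}
Here $\lambda_3=1$ where $z>z_+$ and $\lambda_1=1$ where $z<z_-$, and terms with zero weight are omitted.
\end{theorem}
\begin{proof}
Fix a point where~\eqref{eq:commutation} holds. We claim that $G$ is constant $\nu$-a.e.

The pairs for which $\phi$ vanishes on $(-\infty,z_+]$ are functions of $k=\max\{G(s),z_+\}$, with derivatives $\phi S_3'$ and $\phi$. By Lemma~\ref{lem:Tartar}, $\max\{G,z_+\}$ is constant $\nu$-a.e. The same holds for $\min\{G,z_-\}$. Hence either $\nu$ is a Dirac mass or it is supported in $[a^\ast,b^\ast]$.

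In the second case we insert~\eqref{eq:chi} in~\eqref{eq:commutation} and find $\Cov(\chi^\pm,\Phi\circ G)=0$ for all $\Phi\in C^1$. Thus the conditional expectations of $\chi^\pm$ given $G$ are constant. A probability measure on a level set of $G$ is determined by the means of $\chi^+$ and $\chi^-$. Denoting by $\pi$ the law of $G$, we deduce
$$ \nu=\int\sum_{j=1}^3\lambda_j\delta_{S_j(k)}\,d\pi(k), $$
with weights \textit{independent of $k$}. Set $U:=\sum_j\lambda_jS_j$. The conditional expectation of a pair~\eqref{eq:pairs} given $G=k$ has derivative $(\phi U',\phi)$ in $k$. Since the fluxes are functions of $G$, conditioning does not alter~\eqref{eq:commutation}. By Lemmas~\ref{lem:Tartar} and~\ref{lem:nondeg}, $\pi$ is a Dirac mass.

The claim yields the strong convergence of $G(s^\epsilon)$, hence of $z^\epsilon$, and the form of $\nu$. The conservation law is~\eqref{eq:entropy} with $\phi=\pm 1$.
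\end{proof}

\subsection{Hysteresis}
We turn to the evolution of the weights. Define the \textit{excess} and the \textit{deficit}, with their fluxes, by
$$ E^+:=\ave{(s-b^\ast)_+}, \quad F^+:=(z-z_+)_+, \qquad E^-:=\ave{(a^\ast-s)_+}, \quad F^-:=(z_--z)_+. $$
These are the averages of the pairs $(\eta_k^\pm,q_k^\pm)$ with $k=z_\pm$. With $c:=\min\{G'(a^\ast),G'(b^\ast)\}>0$, Proposition~\ref{prop:entropy} and Theorem~\ref{theo:compact} give
\begin{equation}
	\partial_tE^\pm+\partial_yF^\pm\leq 0, \qquad cE^\pm\leq F^\pm\leq\beta E^\pm, \qquad E^+E^-=0.
	\label{eq:EF}
\end{equation}
The next result says that a jam can dissolve only when $z$ exceeds $z_+$, and that free traffic can break down only when $z$ falls below $z_-$. It requires no regularity of $z$.

\begin{theorem}[Relay law] \label{theo:relay}
Under the assumptions of Theorem~\ref{theo:compact}, the following holds for a.e.\ $y$ and every interval $(t_1,t_2)\subset(0,+\infty)$, up to null sets of times. If $z(\cdot,y)\leq z_+$ in $(t_1,t_2)$, then $\lambda_1(\cdot,y)$ is non-decreasing there. If $z(\cdot,y)\geq z_-$ in $(t_1,t_2)$, then $\lambda_3(\cdot,y)$ is non-decreasing there.
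\end{theorem}
\begin{proof}
The two statements are symmetric, and it suffices to consider rational $0<t_1<t_2$. Let $Z$ be the set of Lebesgue points of $y\mapsto\int_{t_1}^{t_2}F^+\,dt$ at which this function vanishes. For $y_0\in Z$ consider the triangle
$$ \mathcal{T}:=\left\{(t,y):y>y_0,\ t_1+\frac{y-y_0}{c}<t<t_2\right\}. $$
Integrate the differential inequality in~\eqref{eq:EF} over $\mathcal{T}\cap\{y<y_1\}$, using Lipschitz cut-offs. Nothing enters through $y=y_0$. The outgoing fluxes through $t=t_2$ and through the slanted side are positive multiples of $E^+$ and $F^+-cE^+$, both non-negative. Hence the flux through $y=y_1$ vanishes for a.e.\ $y_1$, so that $F^+=0$ a.e.\ in $\mathcal{T}$.

In $\mathcal{T}$ the measure $\nu$ is thus supported in $[1,b^\ast]$, and~\eqref{eq:entropy} with~\eqref{eq:chi} gives $\partial_t\lambda_1\geq 0$. For $h>0$ it follows that $\partial_t\lambda_1\geq 0$ in $(t_1+h,t_2)\times O_h$, where $O_h:=\bigcup_{y_0\in Z}(y_0,y_0+ch)$. Any two points of $Z\setminus O_h$ are at least $ch$ apart, so this set is countable. We conclude by letting $h\to 0^+$ along a sequence.
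\end{proof}

The relay law alone does not prevent a mixture from appearing after infinitely many switches. We exclude this by showing that excess and deficit cannot overtake each other, using iterated integrals in the spirit of Glimm's interaction potential.

\begin{theorem}[Confinement of the oscillations] \label{theo:pure}
In addition to the assumptions of Theorem~\ref{theo:compact}, let $s_0^\epsilon\to s_0$ in $L^1_\loc$ with $s_0\in BV_\loc(\R)$. Then, for a.e.\ $(t,y)$ such that $s_0(y)\notin[a,b]$, the measure $\nu_{t,y}$ is a Dirac mass located outside $[a,b]$.

In particular, if $s_0\notin[a,b]$ a.e., then along the subsequence $s^\epsilon$ converges in $L^1_\loc$ to a global weak solution of~\eqref{eq:first} with datum $s_0$, which avoids $[a,b]$ a.e.
\end{theorem}
\begin{proof}
\textit{Step 1: finitely many switches.} Let $(E_n,F_n)$ denote $(E^+,F^+)$ for even $n$ and $(E^-,F^-)$ for odd $n$, and let $E_n^0$ be the initial value of $E_n$. Fix $y_1\in\R$ and define, for $y<y_1$,
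$$ A_0:=1, \qquad A_n(t,y):=\int_y^{y_1}A_{n-1}(0,y')E_n^0(y')\,dy'+\int_0^t(A_{n-1}F_n)(t',y)\,dt'. $$
These functions are non-negative, locally bounded and locally Lipschitz in $t$. By~\eqref{eq:EF}, $E_n\partial_tA_{n-1}=0$. We claim that, in the sense of distributions,
\begin{equation}
	\partial_yA_n\leq-A_{n-1}E_n.
	\label{eq:An}
\end{equation}
By induction we may assume $\partial_yA_{n-1}\leq 0$. In~\eqref{eq:entropy} for $(E_n,F_n)$, take as test function $\psi$ times a mollification of $A_{n-1}$ in $y$. The term in which $\partial_y$ falls on the mollification is non-positive and can be dropped. The term in which $\partial_t$ falls on it tends to $\iint\psi E_n\partial_tA_{n-1}=0$. Therefore
$$ \iint A_{n-1}(E_n\partial_t\psi+F_n\partial_y\psi)\,dy\,dt+\int(A_{n-1}\psi)(0,y)E_n^0(y)\,dy\geq 0. $$
The choice $\psi=\int_t^{+\infty}\varphi\,dt'$, with $\varphi\geq 0$ a test function, gives~\eqref{eq:An}.

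From~\eqref{eq:An} and $F_n\leq\beta E_n$ we get $(\partial_t+\beta\partial_y)A_n\leq 0$, whence $A_n(t,y)\leq A_n(0,y-\beta t)$ a.e. Now $A_n(0,y')>0$ requires $n$ ordered points of $(y',y_1)$ at which $s_0$ is alternately below $a^\ast$ and above $b^\ast$. For large $n$ this is incompatible with $s_0\in BV_\loc$. Consequently, given $T>0$, for a.e.\ $y$ there is $n$ such that $A_n(T,y)=0$.

Fix such a $y$. Let $C_0:=1$ and $C_j(t):=\int_0^tC_{j-1}F_j\,dt'$, so that $C_j\leq A_j$. Let $\tau_0:=0$ and $\tau_j:=\max\{t\leq T:C_j(t)=0\}$. Then $\tau_0\leq\tau_1\leq\dots\leq\tau_n=T$, and $F_j=0$ a.e.\ in $(\tau_{j-1},\tau_j)$. Thus $(0,T)$ splits into finitely many intervals, on each of which either $z\leq z_+$ or $z\geq z_-$.

\textit{Step 2: the initial phase.} Let $\bar{\nu}_y$ be a weak-$\ast$ limit of $h^{-1}\int_0^h\nu_{t,y}\,dt$ along a sequence $h\to 0^+$. Testing~\eqref{eq:entropy} with $(1-t/h)_+\psi(y)$ shows that, for a.e.\ $y$, the measure $\bar{\nu}_y$ has mean $s_0(y)$ and satisfies $\int\eta_k^\pm\,d\bar{\nu}_y\leq\eta_k^\pm(s_0(y))$ for all $k$. If $s_0(y)<a$ and $k=G(s_0(y))$, then $\eta_k^+$ vanishes at $s_0(y)$ and is positive to its right. Hence $\bar{\nu}_y=\delta_{s_0(y)}$.

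It follows that $h^{-1}\int_0^h\ave{\abs{s-s_0(y)}}dt\to 0$ locally in $L^1$ on $\{s_0<a\}$. Along a further subsequence we thus have $h^{-1}\int_0^h\lambda_1\,dt\to 1$ a.e.\ on this set. The same holds for $\lambda_3$ on $\{s_0>b\}$.

\textit{Step 3: conclusion.} Consider an interval from Step 1 on which $z\geq z_-$. There $\lambda_3$ is non-decreasing, and it equals $1$ whenever $z>z_+$. So the interval consists of a first part on which $z\in[z_-,z_+]$ and a second part on which $\lambda_3=1$, either of which may be empty. The case $z\leq z_+$ is symmetric.

We have thus divided $(0,T)$ into finitely many \textit{pure} intervals, where $\lambda_1=1$ or $\lambda_3=1$, and \textit{neutral} intervals, where $z\in[z_-,z_+]$. A neutral interval which follows a pure one is itself pure, by Theorem~\ref{theo:relay} applied to their union. A neutral interval starting at $t=0$ is pure if $s_0(y)\notin[a,b]$, by Theorem~\ref{theo:relay} and Step 2. Hence all the intervals are pure, and~\eqref{eq:limit} gives the result.
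\end{proof}

\begin{remark}
Besides smoothness and $K>0$, this section uses about $W$ and $K$ only the conclusions of Lemmas~\ref{lem:W} and~\ref{lem:nondeg}. It applies, for instance, with the interaction frequency proportional to $\rho$ which appears in the monokinetic model of~\cite{TZ}. It also applies with constant $K$, in which case~\eqref{eq:uz} is a Jin--Xin system~\cite{JX} with flux $G$ and speeds $0$ and $\beta$.
\end{remark}

\section{Hydrodynamic models}
\label{sect:hydro}
\subsection{Stop-and-go closure}
For metastable data the relay never switches and~\eqref{eq:limit} closes. Let $\theta:\R\to[0,1]$ be the fraction of free traffic and $z_0:\R\to(z_-,z_+)$ the initial wave speed, both merely measurable. The closed model is
\begin{equation}
	\partial_tU(z,y)+\partial_yz=0, \qquad U(z,y):=(1-\theta(y))S_1(z)+\theta(y)S_3(z).
	\label{eq:closed}
\end{equation}
Following the idea of adapted entropies~\cite{AP}, we call \textit{solution} a measurable $z$ with values in $[z_-,z_+]$ such that
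\begin{equation}
	\iint\bigl(\abs{U(z,y)-U(k,y)}\partial_t\psi+\abs{z-k}\partial_y\psi\bigr)\,dy\,dt
		+\int\abs{U(z_0,y)-U(k,y)}\psi(0,y)\,dy\geq 0
	\label{eq:adapted}
\end{equation}
for all $k\in[z_-,z_+]$ and all $\psi$ as in~\eqref{eq:entropy}.

\begin{theorem}[Stop-and-go closure] \label{theo:closed}
Let $\beta_0<\beta<\beta_1$. Problem~\eqref{eq:closed} has exactly one solution $z$. If~\eqref{eq:data} holds and $s_0^\epsilon$ generates the Young measure $(1-\theta)\delta_{S_1(z_0)}+\theta\delta_{S_3(z_0)}$, then the whole family $z^\epsilon$ converges to $z$ in $L^1_\loc$, and $s^\epsilon$ generates $(1-\theta)\delta_{S_1(z)}+\theta\delta_{S_3(z)}$.
\end{theorem}
\begin{proof}
Data as in the statement exist, because every Young measure on $[1,\bar{s}]$ is generated by some sequence. Take any subsequence as in Section~\ref{sect:general}. Since $E^\pm$ vanish initially and $0\leq F^\pm\leq\beta E^\pm$, they vanish at all times. We may thus use~\eqref{eq:chi} in~\eqref{eq:entropy} on the whole half-plane, which gives $\lambda_1\geq 1-\theta$ and $\lambda_3\geq\theta$. As $\lambda_1+\lambda_3\leq 1$, both are equalities. Consequently $\ave{\eta_k^++\eta_k^-}$ equals $\abs{U(z,y)-U(k,y)}$ plus a function of $(k,y)$ alone, and the same holds initially. Thus~\eqref{eq:entropy} yields~\eqref{eq:adapted}. It remains to prove uniqueness, which also gives the convergence of the whole family.

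Let $z$ be a solution. Testing~\eqref{eq:adapted} with $(1-t/h)_+\psi(y)$ we find
$$ \limsup_{h\to 0^+}\frac{1}{h}\int_0^h\!\!\int\abs{U(z,y)-U(k,y)}\psi\,dy\,dt\leq\int\abs{U(z_0,y)-U(k,y)}\psi\,dy, $$
by density for all non-negative $\psi\in L^1(\R)$. Approximating $z_0$ by simple functions, we deduce that $h^{-1}\int_0^h\abs{U(z,y)-U(z_0,y)}\,dt\to 0$ in $L^1_\loc$.

Let $\hat{z}$ be another solution. We double the variables as in~\cite{Kruzkov}, with the test function $\psi(t,y)\omega_h(t-t')\omega_d(y-y')$, where $\omega_h,\omega_d$ are mollifiers. The derivatives of $\omega_d$ cancel exactly, because the flux $\abs{z-k}$ does not depend on $y$. Those of $\omega_h$ cancel up to an error bounded by $Ch^{-1}\iint\abs{\theta(y)-\theta(y')}\omega_d(y-y')\,dy\,dy'$, with $y$ in a bounded set. Letting first $d\to 0^+$ and then $h\to 0^+$ we obtain
$$ \partial_t\abs{U(z,y)-U(\hat{z},y)}+\partial_y\abs{z-\hat{z}}\leq 0. $$
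Since $S_1',S_3'\geq 1/\beta$, we have $\abs{z-\hat{z}}\leq\beta\abs{U(z,y)-U(\hat{z},y)}$. Integration over backward cones gives $z=\hat{z}$.
\end{proof}

\begin{remark}[Fundamental diagram and road risk]
In the limit the mean density is $\rho=1/U$ and the mean flux is $\beta-z\rho$. As $(z,\theta)$ varies, these points fill a two-dimensional region, swept by chords of the fundamental diagram of~\eqref{eq:LWR}. The variance of the speeds is
$$ \theta(1-\theta)\beta^2(S_3(z)-S_1(z))^2\geq\theta(1-\theta)\beta^2(b-a)^2. $$
It never decays, although~\eqref{eq:second} corresponds to $p^\ast=+\infty$. By contrast, the space homogeneous analysis of~\cite{TZ} gives a variance of order $1/p^\ast$.
\end{remark}

\subsection{Many-vehicle limit}
So far we have let $\ell\to 0^+$ before $\epsilon\to 0^+$. In a joint limit the balance~\eqref{eq:balance} loses its sign, because the finite differences in~\eqref{eq:FTL.z} act as a viscosity and our entropies are not convex. The remedy is to confine the unstable speeds to thin layers by a comparison argument.

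\begin{theorem}[Many-vehicle limit] \label{theo:vehicles}
Let $\beta_0<\beta<\beta_1$. Suppose that finitely many points divide $\R$ into open intervals, on each of which the measurable function $s_0$ takes values in a compact subset of $(a^\ast,a)$ or of $(b,b^\ast)$. Let $(s_i,v_i)$ solve~\eqref{eq:FTL}, where $s_i(0)$ is the average of $s_0$ on $[i\ell,(i+1)\ell)$ and $v_i(0)=W(s_i(0))$.

Let $\epsilon\to 0^+$ and $p^\ast\to+\infty$ at arbitrary rates, with $\ell=\beta\epsilon/p^\ast$. Then $s_i(t)$ and $v_i(t)$, regarded as step functions of $m$, converge in $L^1_\loc([0,+\infty)\times\R)$ to $s=U(z,y)$ and $W(s)$, where $y=m+\beta t$ and $z$ is the solution of~\eqref{eq:closed} with $z_0=G(s_0)$ and $\theta=\ind_{\{s_0>b\}}$.
\end{theorem}
\begin{proof}
Note that $\sigma=\beta/p^\ast\to 0$. For small $\sigma$ the function $G_\sigma$ has the same shape as $G$ on $[1,b^\ast+1]$. We mark with a subscript $\sigma$ the corresponding objects, which converge to those of $G$. By Proposition~\ref{prop:invariant} the solution stays in $\cQ_\sigma(a_\sigma^\ast,b_\sigma^\ast)$. In particular $G_\sigma(b_\sigma)\leq z_i\leq G_\sigma(a_\sigma)$. All constants below are independent of $\epsilon$ and $\sigma$.

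Let $J=(y^-,y^+)$ be one of the intervals, and suppose that $s_0<a$ in $J$, the other case being symmetric. We work in the strip $\Sigma:=\{t\geq 0,\ y\in J\}$.

\textit{Step 1: the phase is preserved.} Set $e_i:=(v_i-W(a_\sigma))_+$. As a function of $(z,v)$, the source $R$ is Lipschitz and non-positive at $(z_i,W(a_\sigma))$. Hence
$$ \dot{e}_i\leq\frac{\beta_i}{\ell}(e_{i+1}-e_i)+\frac{C}{\epsilon}e_i, \qquad \beta_i:=\beta+\sigma B(s_i). $$
Consider the functions
$$ e_i^\pm(t):=\exp\left(\pm\frac{i\ell+\beta t-y^\pm}{\epsilon\sqrt{\sigma}}+\frac{C't}{\epsilon}\right), $$
understood as zero if $y^\pm$ is infinite. They satisfy the reverse inequality for $C'$ large enough, because $e_{i+1}^\pm=e_i^\pm\exp(\pm\sqrt{\sigma})$ and
$$ \frac{\beta_i}{\ell}\left(\exp(\pm\sqrt{\sigma})-1\right)=\pm\frac{\beta}{\epsilon\sqrt{\sigma}}+O\!\left(\frac{1}{\epsilon}\right). $$
Initially $e_i\leq 1$, and $e_i=0$ for the cells contained in $J$. Thus $e_i\leq 3(e_i^++e_i^-)$ at $t=0$, and by comparison at all times. Since $\sigma\to 0$, on each compact subset of $\Sigma$ we eventually have $e_i\leq 6\exp(-1/\epsilon)$.

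\textit{Step 2: compactness in the strip.} Let $H_\sigma:=W\circ S_{1,\sigma}$, $\Delta_i:=v_{i+1}-v_i$ and $d_i:=H_\sigma(z_i)-v_i$. The source $R$ vanishes at $(z_i,H_\sigma(z_i))$, so $\abs{R_i}\leq C\abs{d_i}$. If $e_i=0$ then $R_i$ and $d_i$ have the same sign, whereas if $e_i>0$ then $d_i<0$ and $R_i\leq Ce_i$. In both cases
$$ R_id_i=\abs{R_id_i}+O(e_i). $$

Given $\Psi\in C^2$, define $\Phi_\sigma':=\Psi'\circ H_\sigma$ and $Q_\sigma':=(\beta+\sigma B\circ W^{-1})\Psi'$. In the invariant rectangle $W'$ is bounded away from zero, so $Q_\sigma''=\beta\Psi''+O(\sigma)$ and $B(s_i)=B(W^{-1}(v_i))+O(\abs{R_i})$. From~\eqref{eq:FTL.z} and Taylor's formula we get, for some intermediate values $\xi_i,\xi_i'$,
\begin{multline}
	\frac{d}{dt}\bigl(\Phi_\sigma(z_i)+\Psi(v_i)\bigr)-\frac{Q_\sigma(v_{i+1})-Q_\sigma(v_i)}{\ell} \\
	=-\frac{\beta\Psi''(\xi_i)}{2}\,\frac{\Delta_i^2}{\ell}-\Psi''(\xi_i')\,\frac{\abs{R_id_i}}{\epsilon}
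		+O\!\left(\frac{\sigma\Delta_i^2}{\ell}+\frac{\abs{R_i\Delta_i}}{\epsilon}+\frac{e_i}{\epsilon}\right).
	\label{eq:discrete}
\end{multline}
Set $\cD_i:=\Delta_i^2/\ell+\abs{R_id_i}/\epsilon$. Since $\abs{R_i\Delta_i}/\epsilon\leq\sqrt{\sigma}\,(R_i^2/\epsilon+\Delta_i^2/\ell)$, the error term is $O(\sqrt{\sigma}\,\cD_i)+o(1)$ locally uniformly in $\Sigma$. The left-hand side of~\eqref{eq:discrete} is the divergence of a bounded field, in which $Q_\sigma(v_i)$ is interpolated linearly in $m$.

The choice $\Psi=v^2/2$ shows that $\cD$ is bounded in $L^1_\loc(\Sigma)$. Hence $R_i$ and $\Delta_i$ tend to zero in $L^2_\loc(\Sigma)$, and any Young measure of the headways is supported in $[a^\ast,a]$. Moreover, the right-hand side of~\eqref{eq:discrete} is bounded in $L^1_\loc(\Sigma)$ for every $\Psi$, and its positive part tends to zero if $\Psi$ is convex.

In the variables $(t,y)$, the field in~\eqref{eq:discrete} differs by $o(1)$ in $L^2_\loc$ from $\beta$ times the pair~\eqref{eq:pairs} with $\phi=\Psi'\circ W\circ S_1$. Such functions $\phi$ are dense in $C([z_-,z_+])$, and those with $\Psi$ convex are dense among the non-decreasing ones. As in Proposition~\ref{prop:entropy}, we obtain~\eqref{eq:entropy} and~\eqref{eq:commutation} in $\Sigma$. Lemma~\ref{lem:Tartar} with $U=S_1$ then gives the strong convergence of a subsequence. Since $G$ is increasing in $[a^\ast,a]$, the limit $s$ is a Kru\v{z}kov solution of $\partial_ts+\partial_yG(s)=0$ in $\Sigma$. In other words, $z:=G(s)$ satisfies~\eqref{eq:adapted} for test functions supported in $\Sigma$.

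\textit{Step 3: gluing the strips.} Passing to the limit in $\ell\dot{s}_i=v_{i+1}-v_i$ we see that $\partial_ts+\partial_yz=0$ in the whole half-plane. By Vasseur's theorem~\cite{Vasseur}, a bounded entropy solution in a rectangle has strong $L^1$ traces on the boundary, provided that the flux is $C^3$ and its derivative has level sets of measure zero. Thus $z$ has strong traces on both sides of each line separating two strips, and the conservation law forces them to coincide.

Now take any $\psi$ in~\eqref{eq:adapted} and cut it off near these lines by a piecewise linear function of $y$. As the cut-off is removed, the terms containing its derivative tend to the integrals of $\psi$ times the jumps of $\abs{z-k}$, which vanish. Therefore $z$ is the solution of~\eqref{eq:closed}, and by uniqueness no subsequence is needed.
\end{proof}

\subsection{Comparison with the first order closure}
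The limit in Theorem~\ref{theo:vehicles} is a weak solution of~\eqref{eq:first}. To see which one, take a Riemann datum with metastable states $s_L$, $s_R$ in different phases. Let $s_M$ be the root of $G(s_M)=G(s_L)$ in the phase of $s_R$. The solution consists of a front from $s_L$ to $s_M$, located at
$$ m=-\beta t=-\frac{\sigma p}{\kappa}\,t, $$
followed by the classical wave from $s_M$ to $s_R$. Indeed, this wave has positive speed in the variable $y$ and $z$ is continuous across $y=0$, so that~\eqref{eq:adapted} holds.

The function $G-G(s_L)$ changes sign between $s_L$ and $s_M$. The front therefore violates Oleinik's condition, and the limit is \textit{not} the Kru\v{z}kov solution of~\eqref{eq:first}. Since metastability of $s_L$ and $s_R$ is an open condition on $\beta$, nearby penetration rates produce different macroscopic flows from the same datum.

\begin{remark}
For $\beta\geq\beta_1$ the function $G$ is increasing, so~\eqref{eq:entropy} contains all convex entropies, and Step 2 above applies on the whole line. For equilibrium data in a compact subset of $(1,+\infty)$ both~\eqref{eq:second} and~\eqref{eq:FTL} then converge to the Kru\v{z}kov solution, in agreement with the classical theory. Hence $\beta_1$ is the exact threshold for the validity of the entropy closure.
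\end{remark}

In the unstable band even the flux of~\eqref{eq:LWR} is lost. The next result shows that the band cannot be included in Theorem~\ref{theo:pure}, and that there the limit is not determined by the limit of the data.

\begin{proposition} \label{prop:unstable}
Let $\hat{s}\in(a,b)$, $\hat{u}:=W(\hat{s})$ and $\hat{z}:=G(\hat{s})$. For every $k$ sufficiently close to $\hat{z}$ there are data for~\eqref{eq:uz}, converging uniformly to $(\hat{z},\hat{u})$, such that $s^\epsilon\rightharpoonup\hat{s}$ and $u^\epsilon\rightharpoonup\hat{u}+\hat{z}-k$ weakly-$\ast$ in $L^\infty$.
\end{proposition}
\begin{proof}
Write $r(z,u):=R((z+u)/\beta,u)$ and, for a constant $\theta\geq 0$, consider the planar system
$$ \dot{u}_1=r(\zeta,u_1), \qquad \dot{u}_2=r(\zeta,u_2), \qquad \zeta:=\beta\hat{s}-(1-\theta)u_1-\theta u_2. $$
The point $(\hat{u},\hat{u})$ is always an equilibrium. For $\theta=0$ the first equation is $\dot{u}_1=K(\hat{s})(\hat{u}-u_1)$. At the zeros of $r$ we have $\partial_ur=-KG'/\beta$. Thus for $\theta=0$ this equilibrium is a saddle, whose two unstable branches end at the hyperbolic sinks $(\hat{u},W(S_j(\hat{z})))$, $j=1,3$. Such connections persist for small $\theta>0$. At the perturbed sink, the value $k$ of $\zeta$ is the root near $\hat{z}$ of
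$$ (1-\theta)S_2(k)+\theta S_j(k)=\hat{s}. $$
Since $S_2'<0$, every $k>\hat{z}$ close to $\hat{z}$ is obtained with $j=3$, and every such $k<\hat{z}$ with $j=1$. The case $k=\hat{z}$ is trivial.

Take the connecting orbit and evaluate it at $t/\epsilon-1/\sqrt{\epsilon}$. Let $\iota$ be the $1$-periodic extension of $\ind_{[0,\theta)}$, let $\Xi$ be a periodic primitive of $\iota-\theta$ and let $d:=\exp(-1/\epsilon^2)$. The functions
$$ \tilde{u}:=u_1+(u_2-u_1)\,\iota(y/d), \qquad \tilde{z}:=\zeta-\frac{d}{\beta\epsilon}(\dot{u}_2-\dot{u}_1)\,\Xi(y/d) $$
solve~\eqref{eq:uz} up to a uniform error $O(d/\epsilon^2)$, and their initial values tend uniformly to $\hat{u}$ and $\hat{z}$. By Gronwall's lemma, the exact solution with the same data differs from them by $O(d\epsilon^{-2}e^{Ct/\epsilon})$, which tends to zero locally uniformly in time. For $t>0$ we have $\tilde{z}\to k$, while the mean of $\tilde{u}$ over a period is $\beta\hat{s}-\zeta$. The claim follows.
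\end{proof}

\section{Summary and conclusions}
\label{sect:conclusions}
We have analysed noiseless follow-the-leader traffic under a strong binary variance control, at penetration rates which prevent collisions but leave a band of densities unstable. For general equilibrium data away from vacuum, the second order model converges along subsequences to a conservation law with hysteresis. For metastable data the limit is unique, and with finitely many phase boundaries it is also the limit of the vehicle system. Although the control leaves the equilibrium flux unchanged, it sets the speed of the phase boundaries and determines whether stop-and-go waves can persist.

Some questions remain open. When $z$ leaves $[z_-,z_+]$ a phase boundary may move across the lines $y=\text{const}$. Theorems~\ref{theo:relay} and~\ref{theo:pure} still apply, but we have not identified the speed of such a boundary and we do not know whether the limit is then unique. We have also not treated the joint limit of Theorem~\ref{theo:vehicles} outside the metastable range, nor driver noise, nor vehicles which are permanently equipped or unequipped.

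\begin{thebibliography}{99}
\small
\bibitem{AP} E.~Audusse and B.~Perthame. Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies. \textit{Proc. Roy. Soc. Edinburgh Sect. A}, 135, 2005.
\bibitem{AKMR} A.~Aw, A.~Klar, T.~Materne, and M.~Rascle. Derivation of continuum traffic flow models from microscopic follow-the-leader models. \textit{SIAM J. Appl. Math.}, 63, 2002.
\bibitem{AR} A.~Aw and M.~Rascle. Resurrection of ``second order'' models of traffic flow. \textit{SIAM J. Appl. Math.}, 60, 2000.
\bibitem{BM} F.~Bagagiolo and S.~Moreti. Wave-front tracking for a quasi-linear scalar conservation law with hysteresis II: the case of Preisach. arXiv:2506.10087, 2025.
\bibitem{CLL} G.-Q. Chen, C.~D. Levermore, and T.-P. Liu. Hyperbolic conservation laws with stiff relaxation terms and entropy. \textit{Comm. Pure Appl. Math.}, 47, 1994.
\bibitem{CF} A.~Corli and H.~Fan. Hysteresis and stop-and-go waves in traffic flows. \textit{Math. Models Methods Appl. Sci.}, 29, 2019.
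\bibitem{Dafermos} C.~M. Dafermos. \textit{Hyperbolic Conservation Laws in Continuum Physics}. Springer, fourth edition, 2016.
\bibitem{DFR} M.~Di~Francesco and M.~D. Rosini. Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit. \textit{Arch. Ration. Mech. Anal.}, 217, 2015.
\bibitem{DTZ} G.~Dimarco, A.~Tosin, and M.~Zanella. Kinetic derivation of Aw--Rascle--Zhang-type traffic models with driver-assist vehicles. \textit{J. Stat. Phys.}, 186, 2022.
\bibitem{EP} L.~C. Evans and M.~Portilheiro. Irreversibility and hysteresis for a forward-backward diffusion equation. \textit{Math. Models Methods Appl. Sci.}, 14, 2004.
\bibitem{Greenberg} J.~M. Greenberg. Congestion redux. \textit{SIAM J. Appl. Math.}, 64, 2004.
\bibitem{GM} G.~Guerra and D.~Meroni. Uniqueness of the zero relaxation limit for the Aw--Rascle--Zhang traffic flow model. arXiv:2612.31095, 2026.
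\bibitem{HPRV} M.~Herty, G.~Puppo, S.~Roncoroni, and G.~Visconti. The BGK approximation of kinetic models for traffic. \textit{Kinet. Relat. Models}, 13, 2020.
\bibitem{JWZ} R.~Jiang, Q.~Wu, and Z.~Zhu. Full velocity difference model for a car-following theory. \textit{Phys. Rev. E}, 64, 2001.
\bibitem{JK} S.~Jin and M.~A. Katsoulakis. Hyperbolic systems with supercharacteristic relaxations and roll waves. \textit{SIAM J. Appl. Math.}, 61, 2000.
\bibitem{JX} S.~Jin and Z.~Xin. The relaxation schemes for systems of conservation laws in arbitrary space dimensions. \textit{Comm. Pure Appl. Math.}, 48, 1995.
\bibitem{KS} T.~S. Komatsu and S.~Sasa. Kink soliton characterizing traffic congestion. \textit{Phys. Rev. E}, 52, 1995.
\bibitem{Kruzkov} S.~N. Kru\v{z}kov. First order quasilinear equations in several independent variables. \textit{Math. USSR Sb.}, 10, 1970.
\bibitem{Natalini} R.~Natalini. Convergence to equilibrium for the relaxation approximations of conservation laws. \textit{Comm. Pure Appl. Math.}, 49, 1996.
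\bibitem{NCP} A.~Novick-Cohen and R.~L. Pego. Stable patterns in a viscous diffusion equation. \textit{Trans. Amer. Math. Soc.}, 324, 1991.
\bibitem{PS} B.~Perthame and J.~Skrzeczkowski. Fast reaction limit with nonmonotone reaction function. \textit{Comm. Pure Appl. Math.}, 76, 2023.
\bibitem{Plotnikov} P.~I. Plotnikov. Passing to the limit with respect to viscosity in an equation with variable parabolicity direction. \textit{Differential Equations}, 30, 1994.
\bibitem{SFKR} B.~Seibold, M.~R. Flynn, A.~R. Kasimov, and R.~R. Rosales. Constructing set-valued fundamental diagrams from jamiton solutions in second order traffic models. \textit{Netw. Heterog. Media}, 8, 2013.
\bibitem{Stern} R.~E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments. \textit{Transportation Res. Part C}, 89, 2018.
\bibitem{Tartar} L.~Tartar. Compensated compactness and applications to partial differential equations. In \textit{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}. Pitman, 1979.
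\bibitem{TZ} A.~Tosin and M.~Zanella. Kinetic-controlled hydrodynamics for traffic models with driver-assist vehicles. \textit{Multiscale Model. Simul.}, 17, 2019. arXiv:1807.11476.
\bibitem{Vasseur} A.~Vasseur. Strong traces for solutions of multidimensional scalar conservation laws. \textit{Arch. Ration. Mech. Anal.}, 160, 2001.
\bibitem{Visintin} A.~Visintin. Quasilinear first-order PDEs with hysteresis. \textit{J. Math. Anal. Appl.}, 312, 2005.
\end{thebibliography}

\end{document}
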